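\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ls}{\lambda^\star}
\newcommand{\ts}{\theta^\star}
\newcommand{\Ps}{P^\star}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Integer Weights in FairWASP:\\ A Short and Elementary Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighting a training set can reduce disparities between subgroups without
editing any record. The FairWASP method of Xiong et al.\ looks for the weights
that satisfy demographic parity at the least Wasserstein cost. Its main theorem
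says that, under a uniqueness assumption, the integer weights read off from an
optimal dual solution are optimal even among real weights. The original proof
rests on the minimax theorem. In this work, we prove the full theorem in a few
lines that invoke no outside result. The proof moves the optimal multiplier in
two ways: raising a coordinate shows that the weights are fair, and shrinking
the whole vector shows that no fair weights cost less. The same two moves give
a guarantee when the assumption fails. A six-sample dataset shows that the
assumption cannot simply be deleted from the theorem.
\end{abstract}

\section{Introduction}

A dataset is often shared by many models, which makes it a natural place to
correct for bias. FairWASP \citep{xiong2023fairwasp} does so by attaching a
weight to each sample. Integer weights are the most convenient, since they can
be applied by copying and deleting rows. The question is whether anything is
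lost by insisting on them.

Theorem~3 of \citet{xiong2023fairwasp} gives a condition under which nothing is
lost. An optimal solution of a low-dimensional dual problem defines a score for
sending each sample to each other sample. If every sample has a single best
destination, then sending it there solves both the mixed-integer program (MIP)
for integer weights and the linear program (LP) for real weights.

The resulting weights are integers by construction. The content of the theorem
is that they are \emph{feasible} and \emph{optimal}, although each sample
chooses its destination with no regard for the others. The original proof
obtains this indirectly. It starts from an optimal solution of the LP, uses the
minimax theorem to show that this solution maximizes the total score, and then
identifies it by uniqueness.

\subsubsection{Contributions}
We check feasibility and optimality directly.
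\begin{enumerate}
\item We prove the theorem, for arbitrary cost and constraint matrices, from
two facts: an average is at most its largest term, and finitely many strict
linear inequalities survive a small perturbation (Section~\ref{sec:proof}). We
use no minimax or strong duality theorem and no subgradients, and we do not
need to know beforehand that the LP has a solution.
\item We show that, with a suitable rule for ties, the same argument always
gives integer weights that cost no more than the LP optimum and that violate
the constraints by an amount controlled by the number of ties. We also show
that ties can be unavoidable (Section~\ref{sec:ties}).
\end{enumerate}
The main proof is complete in Section~\ref{sec:proof}. The Supplementary
Materials concern only the second item.

\section{Background}\label{sec:background}

\subsubsection{Setup}
We follow the notation of \citet{xiong2023fairwasp}. Sample
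$i\in[n]=\{1,\dots,n\}$ is $Z_i=(D_i,X_i,Y_i)$, with a protected attribute in a
finite set $\calD$, features $X_i$, and an outcome in a finite set $\calY$. The
empirical frequency of outcome $y$ is $p_Y(y)$. Weights range over
$\Delta_n=\{\theta\in\R^n_+: e^\top\theta=n\}$, where $e$ is the all-ones
vector, and define the distribution
$p_{Z;\theta}=\frac1n\sum_i\theta_i\delta_{Z_i}$. We write $u_k$ for the $k$-th
unit vector and $\langle C,P\rangle=\sum_{i,j}C_{ij}P_{ij}$. Inequalities
between vectors or matrices are entrywise.

\subsubsection{Demographic Parity}
Let $\theta(d,y)$ be the total weight of the samples with $(D_i,Y_i)=(d,y)$,
and let $\theta(d)=\sum_y\theta(d,y)$. For a tolerance $\epsilon\ge0$, the
linear form of the parity constraints is
\begin{equation}\label{eq:parity}
\frac{p_Y(y)}{1+\epsilon}\,\theta(d)\ \le\ \theta(d,y)\ \le\
(1+\epsilon)\,p_Y(y)\,\theta(d),\qquad d\in\calD,\ y\in\calY .
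\end{equation}
We abbreviate these $m=2|\calD||\calY|$ inequalities as $A\theta\ge0$, and
denote the $j$-th column of $A$ by $A_j$.

\subsubsection{Wasserstein Distance}
Let $C_{ij}=c(Z_i,Z_j)$ be the cost of moving one unit of mass from sample $i$
to sample $j$, and let $S_n=\{P\in\R^{n\times n}:P\ge0,\ Pe=e\}$. A plan
$P\in S_n$ produces the weights $P^\top e\in\Delta_n$. The Wasserstein cost of
given weights is that of the cheapest plan producing them:
\begin{equation}\label{eq:wass}
\calW_c(p_{Z;e},p_{Z;\theta})
=\tfrac1n\min\{\langle C,P\rangle: P\in S_n,\ P^\top e=\theta\}.
\end{equation}

\subsubsection{Primal Solutions via Multipliers}
The ideas behind our proof are classical. A feasible optimizer of a Lagrangian
that satisfies complementary slackness is optimal
\citep{everett1963,geoffrion1974}; our Step~3 is this argument. A unique
optimizer makes the dual function differentiable
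\citep{danskin1966,grinold1970,bazaraa2006}; our Step~1 is an elementary,
finite form of this idea. \citet[Lemma~1]{agrawal2014} use complementary
slackness to show that optimal prices determine the solution of a packing LP
except at ties. FairWASP itself has been adapted to coresets with real weights
\citep{xiong2023coresets}, and its integrality theorem is reported in the
survey of \citet{vidal2026}. We know of no other proof written for that
theorem.

\section{The Optimization Problem and Its Dual}\label{sec:problem}

By \eqref{eq:wass}, the best real weights are found by solving
\begin{equation}\tag{LP}\label{LP}
\min_{\theta,P}\ \langle C,P\rangle\quad\text{s.t.}\quad
P\in S_n,\quad \theta=P^\top e,\quad A\theta\ge0,
\end{equation}
and the best integer weights by solving
\begin{equation}\tag{MIP}\label{MIP}
\min_{\theta,P}\ \langle C,P\rangle\quad\text{s.t.}\quad
P\in S_n,\quad \theta=P^\top e,\quad A\theta\ge0,\quad \theta\in\mathbb{Z}^n .
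\end{equation}
A multiplier $\lambda\in\R^m$ defines the score matrix
$\bar C(\lambda)_{ij}=\lambda^\top A_j-C_{ij}$. The dual problem of FairWASP is
\begin{equation}\tag{D}\label{D}
\min_{\lambda\ge0}F(\lambda),\qquad
F(\lambda)=\max_{P\in S_n}\langle\bar C(\lambda),P\rangle
=\max_{P\in S_n}\big(\lambda^\top AP^\top e-\langle C,P\rangle\big).
\end{equation}

Call a plan \emph{greedy at $\lambda$} if each of its rows has a single $1$,
placed at a largest entry of the same row of $\bar C(\lambda)$, and zeros
elsewhere. FairWASP outputs a greedy plan. Since an average is at most its
largest term, every plan that is greedy at $\lambda$ attains the maximum
defining $F(\lambda)$.

The following is Assumption~1 of \citet{xiong2023fairwasp}, for an optimal
solution $\ls$ of \eqref{D}.

\begin{assumption}\label{as:unique}
Exactly one $P\in S_n$ attains the maximum defining $F(\ls)$.
\end{assumption}

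\section{Optimality of Integer Weights}\label{sec:proof}

In this section, $C\in\R^{n\times n}$ and $A\in\R^{m\times n}$ may be any
matrices.

\begin{theorem}[Theorem~3 of \citealp{xiong2023fairwasp}]\label{thm:main}
Let $\ls$ be an optimal solution of \eqref{D} that satisfies
Assumption~\ref{as:unique}. Let $\Ps$ be greedy at $\ls$, and put
$\ts=(\Ps)^\top e$. Then $(\ts,\Ps)$ is optimal for both \eqref{LP} and
\eqref{MIP}.
\end{theorem}

\begin{proof}
\textbf{Step 1: The plan stays greedy.}
No row of $\bar C(\ls)$ has two largest entries, for otherwise two greedy plans
would attain $F(\ls)$. Finitely many strict inequalities therefore make $\Ps$
greedy, and they still hold for $\lambda$ close to $\ls$. For every such
$\lambda\ge0$, the optimality of $\ls$ gives
\begin{equation}\label{eq:key}
0\ \le\ F(\lambda)-F(\ls)\ =\ (\lambda-\ls)^\top A\ts .
\end{equation}

\noindent\textbf{Step 2: Raising the multiplier gives feasibility.}
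Take $\lambda=\ls+tu_k$ in \eqref{eq:key}, with $t>0$ small. Then
$(A\ts)_k\ge0$ for each $k$. As $\Ps$ has entries $0$ and $1$, the pair
$(\ts,\Ps)$ is feasible for \eqref{MIP}, and so for \eqref{LP}.

\smallskip
\noindent\textbf{Step 3: Shrinking the multiplier gives optimality.}
Take $\lambda=(1-t)\ls$ in \eqref{eq:key}. Then $(\ls)^\top A\ts\le0$. A pair
$(\theta,P)$ feasible for either problem has $(\ls)^\top A\theta\ge0$, so by
the definition of $F$,
\begin{equation}\label{eq:chain}
\langle C,P\rangle\ \ge\ (\ls)^\top A\theta-F(\ls)\ \ge\
(\ls)^\top A\ts-F(\ls)\ =\ \langle C,\Ps\rangle .
\end{equation}
Hence $(\ts,\Ps)$ is optimal for both.
\end{proof}

The first inequality in \eqref{eq:chain} is strict unless $P=\Ps$, so the
optimal solution is also unique. In view of \eqref{eq:wass}, we obtain the
statement about weights alone, which is Lemma~4 of \citet{xiong2023fairwasp}.

\begin{corollary}
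Under the hypotheses of Theorem~\ref{thm:main}, the integer vector $\ts$
minimizes $\calW_c(p_{Z;e},p_{Z;\theta})$ over all real $\theta\in\Delta_n$
with $A\theta\ge0$.
\end{corollary}

\subsubsection{Comparison with Other Proofs}
Table~\ref{tbl:proofs} lists the original proof and the two textbook routes to
the same statement. Each is brief once a general theorem is granted, but that
theorem carries the difficulty.

The first two routes need to know that the primal and dual optimal values
agree. The standard proofs of this go through a separating hyperplane, Farkas'
lemma, or the termination of the simplex method. In our proof the equality is a
by-product: Steps~2 and~3 give $(\ls)^\top A\ts=0$, and hence
$\langle C,\Ps\rangle=-F(\ls)$.

The third route is the closest to ours. It applies Danskin's theorem, whose
proof is a compactness argument, to differentiate $F$ at $\ls$. It then derives
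feasibility and complementary slackness from the first-order conditions, and
ends with Everett's argument. We replace the differentiability theorem and the
first-order conditions by the exact identity in \eqref{eq:key} and two
substitutions into it.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Route & Theorem invoked & Starts from an LP optimum\\
\midrule
Saddle point \citep{xiong2023fairwasp} & Minimax & Yes\\
Complementary slackness & LP strong duality & Yes\\
Gradient of the dual & Danskin & No\\
This paper & None & No\\
\bottomrule
\end{tabular}
\caption{What the different proofs of Theorem~\ref{thm:main} rely on.}
\label{tbl:proofs}
\end{table}

\section{Extension to Tied Scores}\label{sec:ties}

We now let $A$ be the matrix of \eqref{eq:parity} and drop
Assumption~\ref{as:unique}. Let $J_i$ be the set of columns in which row $i$ of
$\bar C(\ls)$ is largest. Let $\tau$ be the number of rows $i$ for which $J_i$
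contains two samples with different values of $(D,Y)$.

\begin{proposition}\label{prop:ties}
Let $\ls$ be any optimal solution of \eqref{D}. Let $\Ps$ send each $i$ to some
$j_i\in J_i$ that minimizes $C_{ij}$ over $J_i$, and put $\ts=(\Ps)^\top e$.
Then $\langle C,\Ps\rangle\le\langle C,P\rangle$ for every $(\theta,P)$
feasible for \eqref{LP}, and $(A\ts)_k\ge-(1+\epsilon)\tau$ for every $k$. In
particular, if $\tau=0$, then $(\ts,\Ps)$ is optimal for both \eqref{LP} and
\eqref{MIP}.
\end{proposition}

The proof, in Supplementary Material~A, repeats the two moves of
Section~\ref{sec:proof}. The condition $\tau=0$ is weaker than
Assumption~\ref{as:unique}: it allows, for example, ties between duplicate
records. Guarantees of this type, with no added cost and an additive fairness
violation, are known in fair clustering. There,
\citet[Lemma~8]{bercea2018} achieve a violation of at most one by rounding a
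fractional solution with a minimum-cost flow. Our bound grows with $\tau$, but
it applies to the greedy plan itself, with no rounding stage.

Some hypothesis on ties is needed for exact optimality, as the next result
shows. Its proof is in Supplementary Material~B.

\begin{proposition}\label{prop:gap}
There is a dataset of six samples for which, with Euclidean costs and
$\epsilon=1/4$, problem \eqref{MIP} is feasible and has a strictly larger
optimal value than \eqref{LP}. This remains true if each $C_{ij}$ is changed by
less than $1/20$. For all these cost matrices, no optimal solution of \eqref{D}
satisfies Assumption~\ref{as:unique}.
\end{proposition}

\citet{xiong2023fairwasp} motivate the assumption by observing that score
matrices with ties form a null set. Proposition~\ref{prop:gap} shows that the
\emph{cost} matrices leading to ties at an exact dual optimum need not form a
null set. The two facts are compatible because $\ls$ depends on $C$.

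\section{Conclusions}

The integrality theorem of FairWASP follows from one observation: without ties,
a small change of the multiplier leaves the greedy plan unchanged. Raising the
multiplier then proves that the plan is fair, and shrinking it proves that the
plan is cheapest. When ties are broken by cost, the cost bound survives, and
fairness holds up to an additive error. Both results concern an exact dual
optimum. A natural next step is to obtain similar bounds for the approximate
multipliers returned by a cutting plane method.

\appendix
\bigskip
\begin{center}
{\Large\textbf{SUPPLEMENTARY MATERIALS}}
\end{center}

\section*{A: Proof of Proposition~\ref{prop:ties}}

\begin{proof}
Let $v$ be one of $u_1,\dots,u_m,-\ls$. For small $t>0$ we have $\ls+tv\ge0$,
and the largest entries of row $i$ of $\bar C(\ls+tv)$ still lie in columns of
$J_i$. At $t=0$ the entries in these columns are equal. Therefore
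\begin{equation}\label{eq:keyties}
0\ \le\ \frac{F(\ls+tv)-F(\ls)}{t}\ =\ \sum_{i=1}^n\max_{j\in J_i}v^\top A_j .
\end{equation}
Note also that $A\ts=\sum_iA_{j_i}$.

Take $v=-\ls$. Since $(\ls)^\top A_j-C_{ij}$ is constant over $j\in J_i$, the
index $j_i$ minimizes $(\ls)^\top A_j$ over $J_i$. Thus \eqref{eq:keyties}
reads $(\ls)^\top A\ts\le0$. As $\Ps$ is greedy at $\ls$, the chain
\eqref{eq:chain} holds unchanged and gives the cost bound.

Take $v=u_k$. By \eqref{eq:parity}, the entries of row $k$ of $A$ lie, up to a
common sign, in $\{0,q,q-1\}$ for some $q\in[0,1+\epsilon]$. Any two of them
thus differ by at most $1+\epsilon$. Moreover, $A_{kj}$ depends on $j$ only
through $(D_j,Y_j)$. Hence $\max_{j\in J_i}A_{kj}-A_{kj_i}$ is at most
$1+\epsilon$ for the rows $i$ counted by $\tau$, and is zero for the others.
Now \eqref{eq:keyties} gives $0\le(A\ts)_k+(1+\epsilon)\tau$.

If $\tau=0$, then $(\ts,\Ps)$ is feasible for both problems, and the cost bound
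makes it optimal.
\end{proof}

\section*{B: Proof of Proposition~\ref{prop:gap}}

\begin{proof}
Let all $X_i$ be equal, and let $(D_i,Y_i)$ for $i=1,\dots,6$ be
\[
(0,0),\quad(0,1),\quad(0,1),\quad(1,1),\quad(1,0),\quad(1,0).
\]
Then $p_Y(0)=p_Y(1)=1/2$, and \eqref{eq:parity} becomes
$\frac25\theta(d)\le\theta(d,y)\le\frac58\theta(d)$.

Move mass $1/5$ from sample~2 to sample~1 and from sample~5 to sample~4,
leaving all other mass in place. In each group the two outcomes now have shares
$2/5$ and $3/5$. This plan is feasible, so the value of \eqref{LP} is at most
$2/5$.

The integer weights $(2,1,1,1,1,0)$ satisfy the constraints, so \eqref{MIP} is
feasible. The original weights $e$ do not, because they give one outcome a
share of $1/3$. For any feasible integer $\theta$, the four totals
$\theta(d,y)$ thus differ from those of $e$. They are integers with the same
sum, so one of them has grown by at least $1$. That mass comes from samples
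with other values of $(D,Y)$, which are at distance at least $1$. The value of
\eqref{MIP} is therefore at least $1$.

Every plan has total mass $6$. Changing each $C_{ij}$ by less than $1/20$
changes its cost by less than $3/10$, which leaves the value of \eqref{LP}
below $7/10$ and that of \eqref{MIP} above $7/10$. By Theorem~\ref{thm:main},
the two values would be equal if an optimal solution of \eqref{D} satisfied
Assumption~\ref{as:unique}.
\end{proof}

\end{document}
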